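# THE LIMIT DISTRIBUTION OF THE LIPSCHITZ MAXIMUM LIKELIHOOD DENSITY ESTIMATE IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimate over planar densities with convex support and Lipschitz constant at most $C$, the cone estimate of Carando, Fraiman and Groisman. The true density is assumed to be bounded away from zero on its unknown compact convex support, with Lipschitz constant strictly smaller than $C$. At every interior point where it is $C^{1,\alpha}$, we prove that the estimate is asymptotically normal, with no bias, at the rate $(n\log n)^{-1/4}$. It is equivalent there to a kernel estimate with a Laplace kernel and an anisotropic bandwidth of order $(\log n/n)^{1/4}$. Bandwidth and variance are explicit in terms of the solution of $\sigma^2\det\nabla^2\sigma=1$ in the unit disc. When the smoothness is uniform over the support, we also find the exact asymptotic $L^1$ risk.

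*AMS Subject Classification.* Primary 62G07; Secondary 62G20, 60F05.

*Key words and phrases.* Cone estimate, asymptotic normality, equivalent kernel, Monge–Ampère equation.

## 1. Introduction.

A shape restriction can turn maximum likelihood into a method of density estimation that needs no bandwidth. The model case is the estimate of Grenander (1956) for decreasing densities, whose error is understood precisely. Prakasa Rao (1969) found its limit distribution at a point, and Groeneboom (1985) its asymptotic $L^1$ error. Pointwise limits are also known for other restrictions on the line; see Balabdaoui, Rufibach and Wellner (2009).

Carando, Fraiman and Groisman proposed a multivariate estimate in the same spirit, tailor-made in the sense of Devroye (1987). It maximizes the likelihood under a bound on the Lipschitz constant. They showed that it is a maximum of cones centered at the observations, and that it is consistent. Their work leaves open how much smoothing this estimate really does and how its error is distributed.

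We answer both questions in the plane. Suppose that the density $f$ is bounded below on its compact convex support, has Lipschitz constant smaller than the imposed bound $C$, and is $C^{1,\alpha}$ at an interior point $x$. Then
$$(n\log n)^{1/4}\big(\hat f_n(x)-f(x)\big)\ \xrightarrow{\ d\ }\ N\Big(0,\ C\,\sigma\big(\nabla f(x)/C\big)\sqrt{f(x)/2\pi}\Big),$$
for a universal function $\sigma$. The reason is that $\hat f_n$ has an equivalent kernel, as smoothing splines do (Silverman (1984)), although it is nonlinear and involves no penalty.

Dimension two is critical for this problem, since the entropy integral of the Lipschitz class diverges there (see Birgé and Massart (1993)). The closest statistical work concerns Lipschitz least squares regression. In the plane, Wang (2026) proved that its worst-case squared risk has order $(\log n/n)^{1/2}$, above the minimax order $n^{-1/2}$, and that its pointwise variance is $O(n^{-1/2})$. For a fixed smooth density we find the logarithm in the denominator instead. We know of no earlier limit distribution for either planar estimate.

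The logarithm is that of the matching theorem of Ajtai, Komlós and Tusnády (1984). With quadratic cost the matching problem can be linearized (Ambrosio, Stra and Trevisan (2019)), and Gaussian fluctuations are known (Goldman and Huesmann (2022)). A Lipschitz constraint corresponds to linear cost, which has no such direct linearization. Armegioiu, Goldman, Grotto and Trevisan (2026) found the leading term of the cost in this case too, through a martingale over scales and a parabolic Monge–Ampère flow. That mechanism is also behind our function $\sigma$, and we claim no novelty for it.

The leading term of the optimal value does not determine the law of the optimizer. In the units used below, the value has order $\log n$, while the fluctuations we want contribute to it only a term of order one. We first construct an approximate solution whose duality gap is a power of $\log\log n$. The main step is then a rigidity argument showing that the exact solution is asymptotically linear in the data. It uses monotonicity, in the manner of Minty (1962), and the div–curl principle (Murat (1978)). It also uses the fact, familiar from Mermin and Wagner (1966), that in the plane a shift spread over many scales costs little probability.

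Section 2 contains the results. Section 3 gives the approximate solution, Section 4 the rigidity argument, and Section 5 the return to the estimate.

Throughout, $c$ and $K$ are positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ when also $b\lesssim a$. The Hessian is $\nabla^2$, and $\nabla^\perp=(-\partial_2,\partial_1)$.

## 2. The cone estimate in the plane

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^2$ with density $f$. Let $P_n$ be their empirical measure and $\mathcal C_n$ their convex hull. The cone estimate $\hat f_n$ maximizes $P_n\log g$ among the densities $g$ that vanish outside $\mathcal C_n$ and are $C$-Lipschitz on $\mathcal C_n$ for the Euclidean norm. We use two hypotheses.

**H1** The support $S$ of $f$ is compact and convex, $\inf_Sf>0$, and $f|_S$ is Lipschitz with a constant $C'<C$.

**H2** The point $x$ is interior to $S$ and, for some $\alpha\in(0,1]$ and $C''<\infty$,
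$$|f(x+y)-f(x)-\nabla f(x)\cdot y|\le C''|y|^{1+\alpha}\qquad (x+y\in S).$$

Let $\sigma$ be the continuous concave radial function on the closed unit disc, smooth and positive inside, such that
$$\sigma^2\det\nabla^2\sigma=1\ \text{ for }|p|<1,\qquad \sigma=0\ \text{ for }|p|=1. \tag{2.1}$$
It is constructed in Section 3.1. Numerically, $\sigma(0)\approx0.85$.

For a positive definite matrix $B$, let $k_B$ be the Laplace density with characteristic function $(1+\kappa\cdot B\kappa)^{-1}$. With $p=\nabla f(x)/C$, put
$$B_n(x)=-\frac1C\sqrt{\frac{f(x)\log n}{8\pi n}}\ \nabla^2\sigma(p),\qquad \tilde f_n(x)=\frac1n\sum_{i=1}^nk_{B_n(x)}(x-X_i),$$
$$\tau^2(x)=C\,\sigma(p)\sqrt{f(x)/2\pi}.$$

**Theorem 2.1.** *Assume H1.*

(i) *If H2 holds at $x$, then $(n\log n)^{1/4}(\hat f_n(x)-\tilde f_n(x))\to0$ in probability, and*
$$(n\log n)^{1/4}\big(\hat f_n(x)-f(x)\big)\xrightarrow{\ d\ }N(0,\tau^2(x)).$$
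*At finitely many distinct such points the convergence is joint, with independent limits.*

(ii) *If H2 holds at all interior points, with the same $\alpha$ and $C''$, then*
$$(n\log n)^{1/4}\,E\int|\hat f_n-f|\ \longrightarrow\ \sqrt{2/\pi}\int_S\tau(x)\,dx .$$

Since $\sigma\le\sigma(0)$, we get confidence intervals that need neither a bandwidth nor a bias correction.

**Corollary 2.2.** *Under H1 and H2, the interval*
$$\hat f_n(x)\pm z\sqrt{C\sigma(0)}\,\Big(\frac{\hat f_n(x)}{2\pi n\log n}\Big)^{1/4}$$
*covers $f(x)$ with limiting probability at least $P(|N(0,1)|\le z)$. Equality holds if $\nabla f(x)=0$.*

These statements concern a fixed $f$. The relative error given by the proof is a small negative power of $\log n$, so it guarantees nothing for moderate samples.

**2.1. The local problem.** After a change of scale around $x$, the estimate is described by the following problem, with $t\sim\frac14\log n$.

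Let $t$ be a large integer, $\lambda=\lceil(\log t)^3\rceil$ and $\mu\asymp e^{-2t}$. Let $T$ be a flat square torus with side between $e^{t+\lambda}$ and $e^{2t}$. Let $\omega$ be a Poisson process of unit intensity on $T$, and $\xi=\omega-dy$. For $|p|\le p_0<1$, let $U$ be the unique Lipschitz function on $T$ that solves
$$\text{maximize }\int U\,d\xi-\frac\mu2\int U^2\quad\text{subject to }\ |\sqrt t\,p+\nabla U|\le\sqrt t. \tag{2.2}$$
Put $A_*=-\nabla^2\sigma(p)/\sqrt{2\pi}$. Let $g$ be the Green function of $\mu-\operatorname{div}A_*\nabla$ on $T$, and $G=g*\xi$. The standard deviation of $G(0)$ has order $e^t$.

**Theorem 2.3.** *Uniformly in $|p|\le p_0$,*
$$E|U(0)-G(0)|\le(\log t)^K\,t^{-1/400}\,e^t .$$

Sections 3 and 4 prove this theorem, with the following conventions.

- $M=t^{1/10}$ and $\Theta=\exp((\log t)^2)$.
- $a\prec b$ means $a\le(\log t)^Kb$.
- For a random field $F$, $\langle F\rangle=E\,|T|^{-1}\int_TF$.
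- A number is *negligible* if it is $O(e^{-c\lambda})$. It remains so after multiplication by $t^K$ or $\Theta^K$. A field is *negligible in mean* if $\langle|F|\rangle$ is negligible.
- $F_r=F*\eta_r$, where $\eta_r=r^{-2}\eta(\cdot/r)$ and $\eta$ is a smooth radial probability density supported in the unit disc.

## 3. An approximate solution

**3.1. The function $\sigma$.** For a radial function, (2.1) reads $\sigma^2\sigma'\sigma''=r$. If $\sigma(r)=v(r^2)$ and $v(0)=1$, this becomes
$$v'(x)=-\tfrac12\Big(\int_0^1v(ux)^{-2}du\Big)^{1/2}.$$
By contraction there is a unique local solution, and it is analytic. The function $\sigma$ continues, concave and decreasing, until it vanishes at a finite radius. There $w=-\sigma'$ tends to infinity, because $w^2=2\int_0^r\rho\,\sigma^{-2}d\rho$ would diverge if $w$ were bounded. The scaling $\sigma\mapsto a\sigma(\cdot/a)$ preserves the equation and makes that radius $1$. This proves existence and uniqueness.

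As functions of $w$, the radius $r$ and $y=r/\sigma$ satisfy
$$y'=w^2+w/y,\qquad r'=rw/y^2 .$$
For $w\ge1$ this gives $y\asymp w^3$, $r'\asymp w^{-5}$ and $1-r\asymp w^{-4}$. By induction, each further derivative gains a factor $1/w$. Put $\ell(w)=\sigma+rw-w$, so that $\ell'=r-1$. As $r\to1$ and $w\to\infty$, we obtain
$$\sigma^{(k)}(r)=O\big((1-r)^{3/4-k}\big),\qquad \ell^{(k)}(w)=O(w^{-3-k}), \tag{3.1}$$
and these orders are exact for $k\le2$.

For $s\ge1$ define
$$\Phi(s,p)=\sqrt{s/2\pi}\,\sigma(p),\qquad L(s,J)=\max_{|p|\le1}\{p\cdot J+\Phi(s,p)\}.$$
Thus $L=|J|+a\,\ell(|J|/a)\ge|J|$, where $a=\sqrt{s/2\pi}$.

We treat two cases together. In each, $F(s,X)$ is convex in $X$, $H=\nabla^2F$ and $h=|\partial_sF|$. The matrix $D=D(s,X)$ is symmetric with radial and tangential eigenvectors, and $[X]=\max(|X|,\sqrt s)$.

| | slope case | flux case |
|---|---|---|
| range of $X$ | open unit disc | $\mathbb R^2$ |
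| $F$ | $-\Phi$ | $L$ |
| $A(s,X)$ | $H$ | $H^{-1}$ |
| eigenvalues of $D$ (radial, tangential) | $1-\lvert X\rvert,\ (1-\lvert X\rvert)^{1/2}$ | $[X],\ s/[X]$ |
| order of $h$ | $s^{-1/2}(1-\lvert X\rvert)^{3/4}$ | $s[X]^{-3}$ |

By (2.1) and Legendre duality, and then by differentiation in $s$,
$$h=\frac1{4\pi\sqrt{\det A}},\qquad \partial_sh=\frac h2\operatorname{tr}(H^{-1}\nabla^2h). \tag{3.2}$$

**Lemma 3.1.** *In both cases, on $|u-1|+|y|\le c$, the function*
$$(u,y)\mapsto \frac{F(us,X+Dy)}{s\,h(s,X)}$$
*has bounded derivatives of each order, after an affine function of $y$ is subtracted. Its Hessian in $y$ lies between $cI$ and $KI$. The bounds do not depend on $(s,X)$.*

*Proof.* If $|X|\le1/2$ in the slope case, or $|X|\lesssim\sqrt s$ in the flux case, use smoothness and scaling. Otherwise take $X=|X|e_1$.

In the slope case, $(1-|X+Dy|)/(1-|X|)$ is of order one with bounded derivatives, and (3.1) applies. In the flux case the same holds for $|X+Dy|/|X|$, which takes care of $L-|\cdot|$. The remaining part is
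$$|X+Dy|-(X+Dy)_1=\frac{s^2}{|X|^3}\,\frac{y_2^2}{1+y_1+|X+Dy|/|X|}.$$
At $(1,0)$ the Hessian is diagonal, with entries of order one by (3.1). The bound on third derivatives extends this to a neighborhood. □

In particular $H\asymp sh\,D^{-2}$. The values of $h$, and the norms $|D^{-1}\cdot|$, are comparable throughout such a neighborhood.

**3.2. The construction.** Let $\xi_{\rm low}$ be the part of $\xi$ with frequencies $|\kappa|<e^{-t}$. For $|q|\le c_0\sqrt t$, with $c_0$ small, put
$$J^q=-\nabla\Phi(t,p+q/\sqrt t)=J^0+A_*q+O(|q|^2/\sqrt t). \tag{3.3}$$

**Proposition 3.2.** *On an extension of the probability space there is a vector field $\mathcal N$, and for each such $q$ there are a Lipschitz function $V^q$ and an integrable vector field $i^q$ on $T$, with the following properties. Write $S^q=\sqrt t\,p+q+\nabla V^q$.*

(a) *$|S^q|\le\sqrt t$, $\ |V^q|\prec e^t$, $\ -\operatorname{div}i^q=\xi-\xi_{\rm low}$ and $\langle|i^q|\rangle\lesssim\sqrt t$.*

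(b) *The gap $\gamma^q=\sqrt t\,|i^q|-i^q\cdot S^q\ge0$ satisfies $\langle\gamma^q\rangle\prec1$.*

(c) *For $e^{t-M}\le r\le e^t$ we have $\langle|\mathcal N_r-\nabla G_r|^2\rangle\lesssim1$ and, everywhere on $T$,*
$$|S^q_r-\sqrt t\,p-q-\mathcal N_r|\le t^{-1/4}(1+|q|),$$
$$|i^q_r-J^q-A_*\mathcal N_r|\le t^{-1/4}(1+|q|)+\text{a field negligible in mean}.$$

*Proof.* **Frequency bands.** Let $\Pi$ be the projection on the frequencies $|\kappa|<e^{-\lambda}$. Tile $T$ by squares of side about $e^{\lambda/2}$. By Skorokhod's embedding, couple $\xi$ with a Gaussian white noise $W$, independently in different squares, so that their masses on each square differ by $O(e^{\lambda/4})$ in $L^2$. Splitting a test function into its averages on the squares and a remainder gives
$$E\Big(\int\varphi\,d(\xi-W)\Big)^2\lesssim e^{-\lambda/2}\|\varphi\|_2^2\qquad\text{if }\Pi\varphi=\varphi. \tag{3.4}$$

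For $\lambda<k\le t$, let $W_k$ be the part of $W$ with $e^{-k}\le|\kappa|<e^{1-k}$. These fields are independent. For a positive definite matrix $A$, define $\varphi_k(\cdot;A)$ and $\psi_k(\cdot;A)$, with zero spatial mean, by
$$-\operatorname{div}A\nabla\varphi_k(\cdot;A)=W_k,\qquad A\nabla\varphi_k(\cdot;A)=\nabla\varphi_k(\cdot;I)+\nabla^\perp\psi_k(\cdot;A).$$
They are homogeneous in $A$, of degrees $-1$ and $0$. We only use matrices with $|A|_*:=\|A\|+\|A^{-1}\|\le\Theta^7$. Integration in polar coordinates gives, up to negligible Riemann sum errors,
$$E\,\nabla\varphi_k(x;I)\cdot\nabla\varphi_k(x;A)=\frac1{2\pi\sqrt{\det A}},\qquad \operatorname{Cov}\nabla\varphi_k(x;A)=\Sigma(A):=\frac{A^{-1}}{4\pi\sqrt{\det A}}. \tag{3.5}$$

Let $\mathcal B_k$ be the set of points where, for some such $A$, one of the following bounds fails:
$$|\Sigma(A)^{-1/2}\nabla\varphi_k|\le\lambda,\qquad |\partial_x^a\partial_A^b(\varphi_k,\psi_k)|\le\lambda|A|_*^3\,e^{(1-|a|)k}\quad(|a|\le2,\ |b|\le1). \tag{3.6}$$
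Put $\theta_k(x)=\min\{1,e^{-k-\lambda}\operatorname{dist}(x,\mathcal B_k)\}$. This cutoff is even in $W_k$.

The probability that $\theta_k(x)\ne1$ is negligible. Indeed, at a fixed point and matrix, (3.6) holds with $\lambda/2$ in place of $\lambda$, except with probability $e^{-c\lambda^2}$. Apply this on a net of $e^{K\lambda}$ points and matrices. Between them, use Sobolev's and Markov's inequalities for the next derivatives.

**Two walks.** Put $p'=p+q/\sqrt t$ and $s_k=k+\lambda^7$. We define fields $X_k$ for decreasing $k$. For $k\ge t$, set $X_k=p'$ in the slope case and $X_k=J^q$ in the flux case.

Let $\zeta$ be a cutoff with Lipschitz constant $O(\Theta)$. In the slope case it is $1$ where $1-|X|\ge1/\Theta$ and $0$ where $1-|X|\le1/(2\Theta)$. In the flux case it is $1$ where $|X|\le\Theta$ and $0$ where $|X|\ge2\Theta$. For $k=t,\dots,\lambda+1$ set
$$A_k=A(s_k,X_{k+\lambda}),\qquad \pi_k=\theta_k\,\zeta(X_{k+\lambda}),\qquad X_{k-1}=X_k+\pi_kY_k .$$
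Here $Y_k=\nabla\varphi_k(\cdot;A_k)$ in the slope case and $Y_k=A_k\nabla\varphi_k(\cdot;A_k)$ in the flux case, the gradient being taken with the matrix frozen. The delay $\lambda$ makes $A_k$ vary slowly compared with $W_k$.

Write $h,H$ for values at $(s_k,X_k)$, and $h',H',D'$ for values at $(s_k,X_{k+\lambda})$. Given the bands above $k$, the vector $Y_k(x)$ is centered Gaussian. By (3.2) and (3.5), its covariance is $h'H'^{-1}\asymp D'^2/s_k$, up to a negligible error. By (3.6), $|D'^{-1}\pi_kY_k|\lesssim\lambda/\sqrt{s_k}$. Downward induction with Lemma 3.1 gives
$$|D(s_k,X_k)^{-1}(X_l-X_k)|\lesssim\lambda^2/\sqrt{s_k}\le\lambda^{-3/2}\qquad(k\le l\le k+3\lambda). \tag{3.7}$$
Hence the walks stay in $\{1-|X|\ge1/(4\Theta)\}$ and $\{|X|\le4\Theta\}$, respectively.

Also $|\nabla(\pi_kY_k)|\le\Theta^K(e^{-k}+|\nabla X_{k+\lambda}|)$. Since $\Theta^Ke^{-\lambda}\to0$, induction gives
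$$|\nabla X_k|\le\Theta^Ke^{-k}. \tag{3.8}$$
Consequently, when we differentiate $\pi_k\varphi_k(\cdot;A_k)$ or $\pi_k\psi_k(\cdot;A_k)$, the terms containing $\nabla\pi_k$ or $\nabla A_k$ are uniformly negligible.

The cutoff $\zeta$ rarely acts. Let $\Psi_k=-\log(1-|X_k|^2)$ in the slope case and $\Psi_k=\log(s_k+|X_k|^2)$ in the flux case. Both functions of $X$ have bounded first and second derivatives in the coordinates given by $D$. The steps are conditionally symmetric. Hence, for $\beta=c\log t$,
$$Ee^{\beta\Psi_{k-1}}\le(1+K\beta^2/s_k)\,Ee^{\beta\Psi_k}.$$
For $c$ small, Markov's inequality gives $P(\zeta(X_k)\ne1)\le\exp(K\beta^2\log t-\beta\log^2t)$, which is negligible. So $P(\pi_k\neq1)$ is negligible.

**Expected values.** By (3.7) and Lemma 3.1, the eigenvalues of $HH'^{-1}$ are $e^{u_1},e^{u_2}$, with $|u_i|\lesssim\lambda^2/\sqrt{s_k}$. We expand one step to fourth order using Lemma 3.1. Odd terms vanish by symmetry. We write $E_k$ for expectation given the bands above $k$, and omit errors that are negligible in mean.

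For the function $h$, the second identity in (3.2) gives
$$E_kh(s_{k-1},X_{k-1})=h-\partial_sh+\tfrac12h'\operatorname{tr}(H'^{-1}\nabla^2h)+O(h/s_k^2)=h\big(1+O(\lambda^2s_k^{-3/2})\big).$$
These relative errors have a bounded sum. Therefore
$$Eh(s_k,X_k)\lesssim t^{-1/2}\qquad(\lambda\le k\le t). \tag{3.9}$$

In the slope case $h=h'e^{-(u_1+u_2)/2}$, and
$$\Phi(s_k,X_k)-E_k\Phi(s_{k-1},X_{k-1})=h+\tfrac12h'(e^{u_1}+e^{u_2})+O(h/s_k)=2h'+O(\lambda^4h/s_k).$$
In the flux case $h=h'e^{(u_1+u_2)/2}$, and
$$E_kL(s_{k-1},X_{k-1})-L(s_k,X_k)=-h+\tfrac12h'(e^{u_1}+e^{u_2})+O(h/s_k)=O(\lambda^4h/s_k).$$
In both cases the terms of first order in $u_1,u_2$ cancel. Sum over $k$, using (3.9) and $\Phi=2sh$. For the slope and flux walks, respectively, we get
$$\Big|\sum_{k>2\lambda}2Eh'-\Phi(t,p')\Big|\prec t^{-1/2},\qquad \big|EL(s_\lambda,X_\lambda)-L(t,J^q)\big|\prec t^{-1/2}. \tag{3.10}$$

**The function.** Using the slope walk, put
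$$V^q=\sqrt t\sum_{k>2\lambda}\pi_k\,\varphi_k(\cdot;A_k).$$
Then $S^q/\sqrt t-X_{2\lambda}$ is uniformly negligible, so $|S^q|\le\sqrt t$.

The gradient field $\bar i=\nabla(-\Delta)^{-1}(\xi-\xi_{\rm low})$ is the sum of three parts: $\sum_k\nabla\varphi_k(\cdot;I)$, the field $i_*=\nabla(-\Delta)^{-1}(\xi-\Pi\xi)$, and an error that is negligible in mean by (3.4). We have $\langle|i_*|\rangle\prec1$, and the potential of $i_*$ has standard deviation $O(e^\lambda)$. Integration by parts and (3.8) show that $\langle i_*\cdot X_{2\lambda}\rangle$ is negligible. By independence and symmetry, $\nabla\varphi_l(\cdot;I)$ and $\pi_kY_k$ are uncorrelated for $l\ne k$. Thus (3.5) and (3.10) give
$$\big|\langle\bar i\cdot\nabla V^q\rangle-\sqrt t\,\Phi(t,p')\big|\prec1. \tag{3.11}$$

**The flux near single points.** The field $i_*$ must be adapted to the direction of the surrounding flux. Fix $J$ with $|J|\le5\Theta$, and choose coordinates with $J=|J|e_1$. Put $s=s_\lambda$ and $D=D(s,J)$.

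Let $\nu_0$ be a fixed smooth probability density supported in $[-\frac14,-\frac18]\times[-1,1]$ and even in the second variable. Let $\nu$ be its image under $D$. Define an integrable vector field $b$ by
$$\int b\cdot F=-\iint_0^1y\cdot F(uy)\,du\,\nu(dy)$$
for all test fields $F$. Then $-\operatorname{div}b=\delta_0-\nu$, and
$$\int b=\bar b\,e_1,\quad 0<\bar b\le[J]/4,\quad \int|b|\le\bar b+4s^2[J]^{-3},\quad |\hat b(\kappa)|\le\frac{\Theta^K}{1+|\kappa|}.$$
Put
$$Z=D^2\nabla(-\operatorname{div}D^2\nabla)^{-1}(\nu*\xi-\Pi\xi),\qquad i_J=b*\xi+Z.$$
The fields $i_J$ and $i_*$ have the same divergence. Hence $i_J=i_*+\nabla^\perp\psi_J$, up to the constant $\bar b\,e_1\xi(T)/|T|$, which is negligible in mean. We take $\psi_J$ with zero spatial mean.

The kernel of $D^{-1}Z$ has a Fourier transform of modulus
$$\big|\hat\nu_0(D\kappa)-\mathbf 1_{|\kappa|<e^{-\lambda}}\big|\,\big/\,|D\kappa|.$$
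Since $\det D=s$, this kernel has supremum $O(1/s)$ and squared $L^2$ norm $O(\lambda/s)$. By Bernstein's inequality, $|D^{-1}Z(x)|\le1/8$ except with negligible probability.

On that event, for every $J'$ with $|D^{-1}(J'-J)|\le1/8$,
$$|J'+i_J(x)|\le|J'|+Ks^2[J]^{-3}+m_J(x),\qquad m_J=Z_1+|b|*\xi. \tag{3.12}$$
To see this, write $J'+i_J=b*\omega+v$ with $v=J'-\bar be_1+Z$, and use $|b*\omega|\le|b|*\xi+\int|b|$. If $|J|\ge\sqrt s$, then $v_1\ge|J|/2$ and $|v_2|\le s/|J|$, so $|v|\le v_1+s^2|J|^{-3}$. If $|J|<\sqrt s$, then $J'$, $Z$ and $\int|b|$ are all $O(\sqrt s)$, and $s^2[J]^{-3}=\sqrt s$.

The same Fourier bounds show that $\psi_J$ has standard deviation at most $\Theta^Ke^\lambda$. They also bound the Fourier transform of the kernel of $m_J$ by $\Theta^Ke^\lambda$.

**The flux.** Now use the flux walk. Take a smooth partition of unity $(\chi_Q)$ adapted to squares $Q$ of side about $e^{2\lambda}$. Let $J_Q\in\Theta^{-2}\mathbb Z^2$ be nearest to the value of $X_{3\lambda}$ at the center of $Q$. Define
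$$i^q=J^q+\bar i+\nabla^\perp\Big(\sum_k\pi_k\,\psi_k(\cdot;A_k)+\sum_Q\chi_Q\,\psi_{J_Q}\Big).$$
It has the required divergence.

The vectors $J_Q$ depend on the noise, but they take at most $\Theta^K$ values, so we may sum error bounds over all of these. In this way the terms $\psi_{J_Q}\nabla^\perp\chi_Q$ are negligible in mean. So is
$$i^q-X_\lambda-\sum_Q\chi_Q\,i_{J_Q}.$$
By (3.7) and (3.8), we may apply (3.12) on the support of $\chi_Q$, with $J=J_Q$ and $J'=X_\lambda(x)$. For fixed $J$, the average $|Q|^{-1}\int\chi_Qm_J$ is centered with standard deviation at most $\Theta^Ke^{-\lambda}$. The points where $|D^{-1}Z|>1/8$ contribute negligibly, by Cauchy–Schwarz. Finally, $s^2[J_Q]^{-3}\asymp s\,h(s,X_\lambda)$. From (3.9), (3.10) and $L\ge|\cdot|$ we conclude that
$$\langle|i^q|\rangle\le L(t,J^q)+(\log t)^Kt^{-1/2}.$$
On the other hand,
$$\langle i^q\cdot S^q\rangle=\sqrt t\,J^q\cdot p'+\langle\bar i\cdot\nabla V^q\rangle,\qquad L(t,J^q)=J^q\cdot p'+\Phi(t,p').$$
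Together with (3.11), this proves (b).

**The largest scales.** Put $\mathcal N=\sum_{k>t-2M}\theta_k\nabla\varphi_k(\cdot;A_*)$. For these $k$, in both walks, $\pi_k=\theta_k$ and
$$\|A_k/\sqrt t-A_*\|\lesssim(|q|+M\lambda)/\sqrt t.$$
By homogeneity and (3.6), replacing $A_k/\sqrt t$ by $A_*$ in these terms costs
$$O\big(M\lambda(|q|+M\lambda)/\sqrt t\big)=o\big(t^{-1/4}(1+|q|)\big).$$
The finer terms are derivatives of functions of size at most $\Theta^Ke^{t-2M}$, uniformly for $V^q$ and in mean for $i^q$. They are negligible after mollification at a scale $r\ge e^{t-M}$. This proves the two displayed bounds in (c). The same splitting gives $|V^q|\prec e^t$.

To compare $\mathcal N_r$ with $\nabla G_r$, we may replace $\theta_k$ by $1$ and, by (3.4), $W$ by $\xi$. The remaining variance is at most a constant times
$$1+\int_{|\kappa|<e^{-t}}\mu^{-2}|\kappa|^2d\kappa+\int_{|\kappa|\ge e^{-t}}\mu^2|\kappa|^{-6}d\kappa\lesssim1.\qquad\square$$

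## 4. The local problem is asymptotically linear

We need a quantitative div–curl lemma. We write $\operatorname{av}_B$ for the average over $B$.

**Lemma 4.1.** *On $B=B(x,2r)$, let $w$ be $\Lambda$-Lipschitz, and let $k$ and $\operatorname{div}k$ be integrable. For $r'\le r$,*
$$\big|(k\cdot\nabla w)_r(x)-(k_{r'}\cdot\nabla w_{r'})_r(x)\big|\lesssim\Lambda\operatorname{av}_B\Big(\frac{r'}r|k|+r|\operatorname{div}k|\Big).$$

*Proof.* Assume $w(x)=0$ and put $\chi=\eta_r(\cdot-x)$. Integrate both terms by parts. The parts containing $\operatorname{div}k$ obey the bound because $|w|\le2\Lambda r$. What remains is $\int k\cdot\{(w_{r'}\nabla\chi)_{r'}-w\nabla\chi\}$, and the expression in braces is $O(\Lambda r'r^{-3})$. □

*Proof of Theorem 2.3.* Write $A=A_*$, $S=\sqrt t\,p+\nabla U$ and $\varepsilon=t^{-1/200}$.

**The flux of the exact solution.** The function $U$ maximizes $V\mapsto\int V\,(d\xi-\mu U\,dy)$ under the constraint in (2.2). In particular $\xi-\mu U$ has total mass zero. By the Hahn–Banach theorem, this maximum is the infimum of $\sqrt t\int(|j|-p\cdot j)$ over integrable fields with
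$$-\operatorname{div}j=\xi-\mu U. \tag{4.1}$$
Here we use that a bounded field orthogonal to all divergence-free fields is a gradient. We can therefore choose $j$, measurably in $\omega$, so that (4.1) holds and $\gamma=\sqrt t|j|-j\cdot S\ge0$ has integral at most $1$.

Put $\gamma'=\sqrt t|j|-j\cdot S^0$ and $\gamma''=\sqrt t|i^0|-i^0\cdot S$. Both are nonnegative, and
$$\int(\gamma'+\gamma''-\gamma-\gamma^0)=\int(j-i^0)\cdot(S-S^0)=\int(\xi_{\rm low}-\mu U)(U-V^0).$$
Also $\sqrt t(1-|p|)|j|\le\gamma+j\cdot\nabla U$ and $\int j\cdot\nabla U=\int i^0\cdot\nabla U+\int(\xi_{\rm low}-\mu U)U$. Since $\langle\xi_{\rm low}^2\rangle\lesssim\mu$, Proposition 3.2 yields
$$\langle\gamma'+\gamma''\rangle+\mu\langle U^2\rangle\prec1,\qquad\langle|j|\rangle\lesssim\sqrt t. \tag{4.2}$$

The failure of linearity is measured by the *defect*
$$\mathcal D=j-J^0-A\nabla U,\qquad\text{for which}\qquad(\mu-\operatorname{div}A\nabla)(U-G)=\operatorname{div}\mathcal D. \tag{4.3}$$
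We first show that the mollified defect is at most a power of $\log t$. We then show that it is nearly a slowly varying function of a linear statistic. Its effect in (4.3) will therefore average out.

**A first bound.** Put
$$a=S-S^0,\quad b=j-i^0,\quad a^q=S^q-S^0,\quad b^q=i^q-i^0.$$
Since $|S|,|S^q|\le\sqrt t$, we have $j\cdot a^q\le\gamma'$ and $i^q\cdot a^q\ge-\gamma^q$. Likewise, $i^q\cdot(S-S^q)\le\gamma^q$ and $i^0\cdot(S^q-S)\le\gamma''$. Hence
$$b\cdot a^q\le a^q\cdot b^q+\gamma^q+\gamma',\qquad a\cdot b^q\le a^q\cdot b^q+\gamma^q+\gamma''. \tag{4.4}$$

Use the $O(\log t)$ vectors $q=\pm2^le_1,\pm2^le_2$ with $1\le2^l\le c_0\sqrt t$. Let $e^{t-M+\lambda}\le r\le r_*:=e^{t-M/2}$ and $r'=re^{-\lambda}$. Mollify (4.4) at scale $r$ and apply Lemma 4.1 to each product. Its errors are negligible in mean, because $\operatorname{div}b^q=0$ and $\langle|\operatorname{div}b|\rangle\prec e^{-t}$.

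Now insert Proposition 3.2(c) and (3.3), and take the best of the four directions. For $F=a$ and $F=b$, and every $l$, we get
$$|F_r|\lesssim2^l+2^{-l}\Lambda+t^{-1/4}(|F_{r'}|)_r,$$
where $\Lambda\ge0$ is a field with $\langle\Lambda\rangle\prec1$. Optimizing in $l$ at each point,
$$|F_r|\lesssim1+\Lambda^{1/2}+t^{-1/2}\Lambda+t^{-1/4}(|F_{r'}|)_r.$$
Iterate this four times from $r=r_*$, and use $\langle|F|\rangle\lesssim\sqrt t$ at the end. We find
$$F_{r_*}=F'+F'',\qquad\langle|F'|^2\rangle\prec1,\qquad\langle|F''|\rangle\prec t^{-1/2}. \tag{4.5}$$
As $|a|\le2\sqrt t$, it follows that $\langle|a_{r_*}|^2\rangle\prec1$. By Proposition 3.2(c), $\langle|\nabla(U-G)_{r_*}|^2\rangle\prec1$, and (4.5) holds for $F=\mathcal D$.

**A range of scales where the solution is linear.** Let $\rho_l=r_*e^{(5l+1)\sqrt M}$ for $0\le l\le\sqrt M/20$. At these scales a previous mollification at scale $r_*$ has a negligible effect. Since $\hat\eta$ has bounded variation along rays,
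$$\sum_l\|F_{\rho_l}-F_{\rho_{l+1}}\|_2^2\lesssim\|F\|_2^2 .$$
Apply this to the square integrable fields just found. Since $\sqrt M=\varepsilon^{-10}$, there is a deterministic $l$ such that the radii $r_i=\rho_le^{i\sqrt M}$, $0\le i\le5$, satisfy
$$\big\langle|\nabla(U-G)_{r_0}-\nabla(U-G)_{r_5}|^2\big\rangle^{1/2}+\big\langle|\mathcal D_{r_0}-\mathcal D_{r_5}|\big\rangle\prec\varepsilon^5. \tag{4.6}$$
The ratios $r_i/r_{i+1}$ and $r_5/e^t$ are negligible.

For $x\in T$, let $\omega_x$ be the restriction of $\omega$ to $B(x,r_2)$, translated to the origin. Define
$$I_x(y)=\int_{B(x,r_2)}\nabla g_{r_0}(y-z)\,d\xi(z).$$
Let $Z(x)$ and $N(x)$ be the integrals of $\nabla g(x-z)\,d\xi(z)$ over $r_2<|z-x|\le r_3$ and $|z-x|>r_3$, respectively. Since $|\nabla^2g(z)|\lesssim|z|^{-2}$, for $y\in B(x,r_1)$ we have
$$\nabla G_{r_0}(y)=I_x(y)+Z(x)+N(x)+\text{a term of negligible second moment}. \tag{4.7}$$

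**Monotonicity.** Let $P,d\in\mathbb R^2$ and $B=B(x,r_1)$. Say that a configuration on $T$ *exhibits* $(P,d)$ at $x$ if
$$\operatorname{av}_B|\nabla U_{r_0}-I_x-P|^2\le\varepsilon^2,\qquad \operatorname{av}_B|\mathcal D_{r_0}-d|\le\varepsilon,$$
$$\operatorname{av}_{2B}\big(|j|/t+t\gamma+t\mu r_1|U|\big)\le1 .$$
For a configuration $\varpi$ in $B(0,r_2)$, let $\Gamma(\varpi)$ be the set of pairs exhibited at some $x$ by some $\omega$ with $\omega_x=\varpi$. The graph of $\Gamma$ is analytic, hence universally measurable.

We claim that if $(P,d),(P',d')\in\Gamma(\varpi)$ and $q=P-P'$ has $|q|\le1$, then
$$q\cdot(Aq+d-d')\ge-K\varepsilon\log t\,(1+|d-d'|). \tag{4.8}$$
Translate the two configurations to the same center $x$, and put $w=U-U'$ and $k=j-j'$. The noise cancels, so $\operatorname{div}k=\mu w$ in $2B$. Moreover, $k\cdot\nabla w$ is at least minus the sum of the two gaps. By Lemma 4.1,
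$$(k_{r_0}\cdot\nabla w_{r_0})_{r_1}(x)\ge-\varepsilon.$$

Let $v(y)$ be $w_{r_0}(y)-q\cdot y$ minus its average over $B$. Then $\operatorname{av}_B|\nabla v|^2\le4\varepsilon^2$ and $|\nabla v|\lesssim\sqrt t$. In the inequality
$$|v(y)|\lesssim\int_B\frac{|\nabla v(z)|}{|y-z|}\,dz,$$
split the integral at distance $r_1/t^2$ and use Cauchy–Schwarz on the outer part. This gives $\sup_B|v|\lesssim\varepsilon r_1\log t$. With $\chi=\eta_{r_1}(\cdot-x)$,
$$(k_{r_0}\cdot\nabla w_{r_0})_{r_1}(x)=q\cdot\int\chi k_{r_0}-\int v\,k_{r_0}\cdot\nabla\chi-\int\chi v\operatorname{div}k_{r_0}.$$
Since $\operatorname{av}_B|k_{r_0}-(Aq+d-d')|\lesssim\varepsilon$, (4.8) follows.

**Rich pairs with nearby slopes have nearly the same defect.** Call a deterministic pair $(P,d)$ *rich* if the event
$$(P+Z(0),d)\in\Gamma(\omega_0)$$
has probability at least $3/4$. We claim that rich pairs satisfy
$$|P-P'|\le c\,\varepsilon^{-5}\ \Longrightarrow\ |d-d'|\lesssim\sqrt\varepsilon\log t. \tag{4.9}$$

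The vector $Z(0)$ is independent of $\omega_0$. On its annulus, $\nabla g$ differs by $O(e^{-t})$ from the gradient of the logarithmic fundamental solution. Hence its covariance has eigenvalues of order $\log(r_3/r_2)=\varepsilon^{-10}$. Its characteristic function differs from the Gaussian one by $O(|\kappa|^3/r_2)$. Add an independent Gaussian vector with covariance $t^{-2}I$. By Fourier inversion and Chebyshev's inequality, the sum is within $o(1)$ of a Gaussian law in total variation. Translating this law by at most $c\varepsilon^{-5}+1$ changes it by at most $1/4$, if $c$ is small.

Suppose $d\ne d'$ and put $q_0=-\sqrt\varepsilon\,(d-d')/|d-d'|$. By maximal coupling, there are copies $Z,Z'$ of $Z(0)$, jointly independent of $\omega_0$, such that
$$|(P+Z)-(P'+Z')-q_0|\le\varepsilon$$
with probability at least $3/5$. With positive probability this event occurs while both $(P+Z,d)$ and $(P'+Z',d')$ lie in $\Gamma(\omega_0)$. Then (4.8) gives
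$$(\sqrt\varepsilon-K\varepsilon\log t)\,|d-d'|\le K\varepsilon\log t,$$
which proves (4.9).

**The pairs that occur are usually rich.** The defect depends on all the noise, so this needs an argument. We use that it is nearly constant over many independent discs.

Fix $x$ and put $x_i=x+ir_4e_1$ for $1\le i\le t$. Let $\mathcal F$ be generated by $\omega$ outside the discs $B(x_i,r_3)$. Let $N_i$ be $N(x_i)$ with the contribution of these discs removed. It is $\mathcal F$-measurable, and $N_i-N(x_i)$ has negligible second moment.

Let $\mathcal G$ be the set of $(a,d)\in\varepsilon^2\mathbb Z^4$ with norm at most $1/\varepsilon$. It has $O(\varepsilon^{-12})$ elements. For $(a,d)\in\mathcal G$, let $\delta_i(a,d)$ be the indicator of the event
$$(N_i+a+Z(x_i),\,d)\notin\Gamma(\omega_{x_i}).$$
Given $\mathcal F$, these indicators are independent. The conditional mean of $\delta_i(a,d)$ is at least $1/4$ unless $(N_i+a,d)$ is rich. By the variance bound and a sum over $\mathcal G$,
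$$E\max_{\mathcal G}\Big|\frac1t\sum_i\big(\delta_i-E(\delta_i\mid\mathcal F)\big)\Big|\lesssim\varepsilon^{-12}t^{-1/2}\le\varepsilon^2. \tag{4.10}$$

Now choose $x$ and $i$ uniformly at random. Let $(\hat a,\hat d)$ be the lattice point nearest to $\big(\nabla(U-G)_{r_5}(x),\mathcal D_{r_5}(x)\big)$. By the first bound, it lies in $\mathcal G$ except with probability $\prec\varepsilon^2$. The fields mollified at scale $r_5$ vary negligibly over distances $2tr_4$. Thus (4.2), (4.6), (4.7) and Markov's inequality show that $\omega$ exhibits $(N_i+\hat a+Z(x_i),\hat d)$ at $x_i$, except with probability $\prec\varepsilon^2$. In that case $\delta_i(\hat a,\hat d)=0$.

By (4.10), $(N_i+\hat a,\hat d)$ is therefore rich except with probability $\prec\varepsilon^2$. The point $x_i$ is itself uniform on $T$. So, outside a set of $(\omega,x)$ of probability $\prec\varepsilon^2$, there is a rich pair with
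$$|d|\le1/\varepsilon,\qquad|P-N(x)|\le2/\varepsilon,\qquad|d-\mathcal D_{r_5}(x)|\le\varepsilon. \tag{4.11}$$

**Conclusion.** Define $\Psi:\mathbb R^2\to\mathbb R^2$, coordinate by coordinate, by
$$\Psi_k(y)=\varepsilon^{-1}\wedge\inf\{d_k+\varepsilon^3|y-P|:\ (P,d)\text{ rich},\ |d|\le1/\varepsilon\}.$$
Each coordinate is $\varepsilon^3$-Lipschitz and bounded by $1/\varepsilon$. By (4.9), $|\Psi(P)-d|\prec\sqrt\varepsilon$ for each of these pairs, since competitors farther than $c\varepsilon^{-5}$ from $P$ do not affect the infimum. Use (4.11), and on its exceptional set use (4.5) and Cauchy–Schwarz. We obtain
$$\langle|\mathcal D_{r_5}-\Psi(N)|\rangle\prec\sqrt\varepsilon. \tag{4.12}$$

By (4.3), $(U-G)_{r_5}=\nabla g*\mathcal D_{r_5}$. From $|\nabla g(y)|\lesssim|y|^{-1}\exp(-c|y|e^{-t})$ we get $\|\nabla g\|_1\lesssim e^t$ and $\|\nabla g\|_{4/3}^2\lesssim e^t$. Replacing $\mathcal D_{r_5}$ by $\Psi(N)$ thus costs $\prec\sqrt\varepsilon\,e^t$ in mean.

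The field $\nabla g*\Psi(N)$ is centered, because $N$ is stationary and $\int\nabla g=0$. The Poincaré inequality for Poisson processes states that $\operatorname{Var}F\le\int E(F(\omega+\delta_y)-F(\omega))^2dy$ (Last and Penrose (2018), Chapter 18). With Young's inequality, it gives
$$\operatorname{Var}\big(\nabla g*\Psi(N)(0)\big)\lesssim\varepsilon^6\big\||\nabla g|*|\nabla g|\big\|_2^2\le\varepsilon^6\|\nabla g\|_{4/3}^4\lesssim\varepsilon^6e^{2t}.$$
Finally, $\langle|U-U_{r_5}|+|G-G_{r_5}|\rangle\lesssim\sqrt t\,r_5$. Hence $\langle|U-G|\rangle\prec\sqrt\varepsilon\,e^t$. Since $U-G$ is stationary, this is the theorem. □

## 5. Back to the estimate

**5.1. A uniform bound.** We use the usual dyadic chaining in a weighted form.

**Lemma 5.1.** *Let $\nu$ be a signed measure on a compact convex set, and let $0<\ell_0\le\rho$. Suppose that $|\nu(Q)|\le\delta\ell$ for all dyadic squares of side $\ell\in(\ell_0/2,\rho]$, and that $|\nu|(Q)\le\delta\ell_0$ for the smallest of them. Let $\chi=e^{-|\cdot-z|/\rho}$. If $|\varphi|\le\rho\chi$ and $|\nabla\varphi|\le\chi$ on the convex set, then*
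$$\Big|\int\varphi\,d\nu\Big|\lesssim\delta\rho^2\big(1+\log(\rho/\ell_0)\big).$$

*Proof.* At each level, approximate $\varphi$ on each square by one of its values. The difference between two successive levels contributes at most $K\sum_Q(\ell\sup_Q\chi)\,\delta\ell\lesssim\delta\rho^2$. The coarsest approximation and the final remainder satisfy the same bound. □

By convexity there is a Lagrange multiplier $\beta$ for the constraint $\int g=1$. Thus, for every nonnegative $C$-Lipschitz $g$ on $\mathcal C_n$,
$$P_n\frac{g-\hat f_n}{\hat f_n}\le\beta\int_{\mathcal C_n}(g-\hat f_n). \tag{5.1}$$

**Lemma 5.2.** *Assume H1 and let $\delta_n=n^{-1/2}\log^3n$. With probability $1-O(1/n)$, the set $S\setminus\mathcal C_n$ lies within $Kn^{-1/2}\log n$ of $\partial S$, and*
$$|\beta-1|\lesssim\delta_n,\qquad\sup_{\mathcal C_n}|\hat f_n-f|\lesssim\delta_n^{1/2}.$$

Related uniform bounds for least squares, due to Peng, are described in Wang (2026).

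*Proof.* With the stated probability, every dyadic square in $S$ of side about $n^{-1/2}\log n$ contains an observation. This gives the first claim. In particular $\mathcal C_n$ contains a fixed disc, so $\hat f_n$ is bounded.

Let $P'=f\mathbf 1_{\mathcal C_n}dx$. By convexity of $S$, a square of side $\ell$ meets $S\setminus\mathcal C_n$ in area $O(\ell n^{-1/2}\log n)$. By Bernstein's inequality, with probability $1-O(1/n)$, Lemma 5.1 applies to $P_n-P'$ with $\ell_0=n^{-1/2}$ and $\delta=Kn^{-1/2}\log^2n$.

Taking $g=0$ in (5.1) gives $\beta\le1$. Taking $g=(1+c)f$, and using
$$P_n(f/\hat f_n)\ge2-P_n(\hat f_n/f)\ge1-K\delta_n,$$
gives $\beta\ge1-K\delta_n$.

Let $u=f-\hat f_n$, and let $H=\max_{\mathcal C_n}|u|$ be attained at $z$. Put $\rho=H/(C-C')$ and $\chi=e^{-|\cdot-z|/\rho}$. We may assume $\rho\ge n^{-1/2}$. The function $g=\hat f_n+\chi u$ is nonnegative, and
$$|\nabla g|\le(1-\chi)C+\chi C'+\chi H/\rho=C.$$
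Also $u/\hat f_n\ge(u+cu^2)/f$ at the observations. Hence (5.1) and Lemma 5.1 give $\int_{\mathcal C_n}\chi u^2\lesssim\delta_n\rho^2$. The integral is at least $cH^4$, since $u$ is Lipschitz and $\mathcal C_n$ is convex and contains a fixed disc. So $H^2\lesssim\delta_n$. □

**5.2. Proof of Theorem 2.1.** Let H2 hold at $x$, with $\operatorname{dist}(x,\partial S)\ge n^{-1/5}$. The bounds below are uniform over such points when $\alpha$ and $C''$ are fixed. We call an event *likely* if it has probability $1-O(n^{-c})$.

**Change of scale.** Put
$$f_0=f(x),\quad p=\nabla f(x)/C,\quad m=Cf_0^{-3/2}n^{-1/2},\quad a=\alpha/100,\quad R=n^{1/4+a}.$$
Let $Q$ be the square of side $R$ centered at the origin. For $y\in Q$ write
$$\hat f_n\Big(x+\frac y{\sqrt{nf_0}}\Big)=f_0\big(1+m\,p\cdot y+m\hat u(y)\big),\qquad f\Big(x+\frac y{\sqrt{nf_0}}\Big)=f_0\big(1+m\,p\cdot y+\vartheta(y)\big).$$
By H2, $|\vartheta|\lesssim(R/\sqrt n)^{1+\alpha}$. Call $u$ *admissible* if $|p+\nabla u|\le1$. By Lemma 5.2, it is likely that $\hat u$ is admissible on $Q$ and $|\hat u|\lesssim n^{1/4}\log^2n$.

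The binomial and Poisson laws with the same mean differ in total variation by at most the success probability. So we can couple the rescaled sample in $Q$ with a Poisson process $\tilde\omega$ of intensity $1+m\,p\cdot y+\vartheta$ in such a way that they likely coincide. By thinning and adding points, couple $\tilde\omega$ with a unit Poisson process $\omega$. Then
$$\tilde\omega=(1+m\,p\cdot y+\vartheta)\,dy+\xi+\xi',$$
where $\xi=\omega-dy$ and $\xi'$ is a difference of centered Poisson processes with intensities $O(mR)$.

Extend $\omega$ to the torus $T$ of side $2R$. Choose an integer $t$ with $\mu:=m/\sqrt t\asymp e^{-2t}$. Then $t\sim\frac14\log n$, and we are in the setting of Section 2.1.

**Passing to the quadratic criterion.** Call an admissible $u$ a *solution in $Q$* if it maximizes
$$\mathcal E(u)=\int_Qu\,d\xi-\frac m2\int_Qu^2$$
among admissible functions with the same boundary values. Let $\tilde u$ be the solution with the boundary values of $\hat u$. Put $\varphi=\tilde u-\hat u$ and $w=m(p\cdot y+\hat u)$. The optimality of $\tilde u$ and (5.1) give
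$$\int\varphi\,(d\xi-m\tilde u\,dy)\ge0\ge\int\varphi\Big(\frac{d\tilde\omega}{1+w}-\beta\,dy\Big).$$
Subtracting,
$$m\int\varphi^2\le\int\varphi\Big(\beta-1-\frac{\vartheta+m\hat uw}{1+w}\Big)dy+\int\frac{\varphi w}{1+w}\,d\xi-\int\frac{\varphi}{1+w}\,d\xi'.$$
Here $|\varphi|\lesssim R$, $|\nabla\varphi|\le2$, $|w|\lesssim mR$ and $|\nabla w|\le m$. By Bernstein's inequality, Lemma 5.1 likely applies to $\xi$ with $\ell_0=1$ and $\delta=\log^2n$. It likely applies to $\xi'$ with $\ell_0=(mR)^{-1/2}$ and $\delta=(mR)^{1/2}\log^2n$. The right side is then at most
$$KR^2\Big\{R\big(\delta_n+(R/\sqrt n)^{1+\alpha}\big)+(mR)^{1/2}\log^3n\Big\}\lesssim R^2n^{-10a}.$$
Since $\sup|\varphi|^4\lesssim\int\varphi^2$, it is likely that
$$\sup_Q|\tilde u-\hat u|\lesssim n^{1/4-2a}. \tag{5.2}$$

The restriction of $U/\sqrt t$ is also a solution in $Q$. Put $H=n^{1/4+2a/3}$. By the Lipschitz bound and (4.2),
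$$P\big(\sup|U|/\sqrt t>H\big)\lesssim H^{-4}\,E\int_TU^2/t\le n^{-2a/3+o(1)}.$$
So it is likely that both solutions are bounded by $H$.

**Boundary values are forgotten.** For a square $Q'$, let $u^+$ and $u^-$ be the upper and lower envelopes of all solutions in $Q'$ bounded by $H$. Put $o_{Q'}=u^+-u^-$, or $0$ if there is no such solution.

On $Q'$ we have $\mathcal E(u\vee v)+\mathcal E(u\wedge v)=\mathcal E(u)+\mathcal E(v)$. Hence a solution $u$ satisfies $\mathcal E(v\vee u)\ge\mathcal E(v)$ for every admissible $v$ with $v\ge u$ on $\partial Q'$. This property passes to finite maxima of solutions and, by uniform approximation, to $u^+$. Differentiating along segments gives
$$\int\varphi\,(d\xi-mu^+dy)\ge0 \tag{5.3}$$
whenever $\varphi\ge0$ vanishes on $\partial Q'$ and $u^+-\varphi$ is admissible. The reverse inequality holds for $u^-$ when $u^-+\varphi$ is admissible.

Take $Q'=Q/2$, $\theta=n^{-a/6}$, $\rho=4H/(\theta(1-|p|))$ and $\chi=\frac12e^{-|y|/\rho}$. Put
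$$\varphi^\pm=\chi\,(u^+-u^-)+\theta\chi\,(H\pm u^\pm)\ge0.$$
The functions $u^\pm\mp\varphi^\pm$ are admissible, because
$$|p+\nabla(u^\pm\mp\varphi^\pm)|\le1-\theta\chi(1-|p|)+4H\chi/\rho=1.$$
As $R/\rho\asymp n^{a/6}$, the boundary values of $\varphi^\pm$ are at most $\epsilon_n=\exp(-n^{a/7})$. Use $(\varphi^\pm-\epsilon_n)^+$ in (5.3) and in its counterpart, and subtract. We have
$$\varphi^+u^+-\varphi^-u^-\ge\chi\,o_{Q'}^2,\qquad\varphi^+-\varphi^-=\theta\chi(u^++u^-).$$
By Lemma 5.1, with probability $1-O(1/n)$,
$$m\int_{Q'}\chi\,o_{Q'}^2\le\theta\int_{Q'}\chi(u^++u^-)\,d\xi+1\lesssim\theta\rho^2\log^3n.$$
On the complementary event, $o_{Q'}\le2H$.

For $y\in Q'$ we have $Q'\subset Q+y$, so $o_{Q+y}(y)\le o_{Q'}(y)$. By stationarity, the left side has the law of $o_Q(0)$. Averaging with weight $\chi$ gives
$$E\,o_Q(0)^2\lesssim m^{-1}\theta\log^3n\lesssim n^{1/2-a/7}.$$
Together with (5.2), this shows that it is likely that
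$$\hat f_n(x)-f(x)=f_0\,m\,\hat u(0)=f_0\,\mu\,U(0)+O(n^{-1/4-c}). \tag{5.4}$$

**The limit distribution.** We have $\mu e^t\asymp\mu^{1/2}\asymp(n\log n)^{-1/4}$. By Theorem 2.3, replacing $U(0)$ by $G(0)$ in (5.4) costs $o((n\log n)^{-1/4})$ in $L^1$.

The function $\mu g$ is the periodization of $k_{A_*/\mu}$, and $A_*/\mu=(1+o(1))\,nf_0B_n(x)$. Hence the rescaled kernel $k$ of $\tilde f_n(x)$ differs from $\mu g$ by $o(\mu^{1/2})$ in $L^2(Q)$. Both are exponentially small outside $Q$. As $k$ is even, on a likely event
$$\tilde f_n(x)-f(x)=f_0\int_Qk\,(d\xi+d\xi'+\vartheta\,dy)+O(1/n).$$
The terms with $\xi'$ and $\vartheta$ are $O(n^{-1/4-c})$ in $L^2$. This proves the first assertion of (i).

Since $\sqrt{\det A_*}=1/(\sqrt{2\pi}\,\sigma(p))$, Plancherel's identity gives
$$\operatorname{Var}\big(f_0\mu G(0)\big)\sim\frac{f_0^2\,\mu}{4\pi\sqrt{\det A_*}}\sim\frac{\tau^2(x)}{\sqrt{n\log n}}.$$
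The Lyapunov ratio $\|g\|_3^3/\|g\|_2^3$ is $O(e^{-t})$, so $G(0)$ is asymptotically normal. At distinct points, the normalized covariances of $\tilde f_n$ tend to zero. The multivariate Lyapunov theorem, applied to $\tilde f_n$, completes the proof of (i).

**The $L^1$ risk.** The complement of the event in Lemma 5.2 contributes $O(1/n)$. On that event, the set $S\setminus\mathcal C_n$ and the strip of width $n^{-1/5}$ along $\partial S$ contribute $O(\delta_n+n^{-1/5}\delta_n^{1/2})$. At any other point, the event where (5.4) fails contributes $O(n^{-c}\delta_n^{1/2})$. All these terms are $o((n\log n)^{-1/4})$.

Finally, asymptotic normality and the variance formula give
$$(n\log n)^{1/4}E|f_0\mu G(0)|\to\sqrt{2/\pi}\,\tau(x)$$
uniformly in $x$. By Cauchy–Schwarz, removing an event of probability $O(n^{-c})$ does not change this limit. Integration over $x$ proves (ii). □
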